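\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}
\title{Martingale Solvability and Approximate Controllability of Stochastic Inclusions with Upper Semicontinuous Convex Noise: the Critical Dimension is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the dimensions in which Filippov's existence theorem for upper semicontinuous convex valued inclusions extends to It\^o inclusions. On $\R^3$ we construct a bounded, time independent, upper semicontinuous noise coefficient with nonempty compact convex values for which the inclusion has no solution, whatever the drift, the initial state, the time interval and the probability space. In dimensions one and two, with finitely many Brownian motions and coefficients of linear growth, martingale solutions always exist and the attainable laws form a compact convex set. As a consequence, for a surjective control operator and finitely many Brownian motions, all stochastic hemivariational control problems of this class are approximately controllable in the martingale sense if and only if the state space has dimension at most two. In particular, a recent controllability theorem of Kumbhakar, Deeksha and Pandey fails in every higher dimension and cannot be repaired by changing the probability space. We close with an application to temperature control.
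\end{abstract}
\end{frontmatter}

\section{Introduction}
Thermostats, relays and dry friction make the laws of a control system discontinuous. The deterministic theory handles this by filling each jump with a convex set. The procedure is justified by the existence theorem associated with Filippov \cite{Fil}: in any finite dimension, a differential inclusion has solutions if its right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. Hemivariational inequalities fit into this scheme through the Clarke subdifferential.

When the system is subject to noise whose intensity also switches, it is natural to treat the noise coefficient in the same way. This leads to the control problem
\begin{equation}\label{HV}
\begin{cases}
dq(t)\in\big[Aq(t)+Bu(t)+\partial F(t,q(t))\big]dt+\Sigma(t,q(t))\,dW(t),& t\in I=[0,T],\\
q(0)=x_0,
\end{cases}
\end{equation}
the inclusion form of a stochastic hemivariational inequality. Here $X$ and $U$ are real separable Hilbert spaces, $A$ generates a $C_0$-semigroup on $X$, $B\in\mathcal L(U,X)$, $F(t,\cdot)$ is locally Lipschitz, $W$ is a Wiener process, and $\Sigma$ has convex values and a closed graph. Approximate controllability asks that $q(T)$ can be brought close, in mean square, to any square integrable functional of $W$.

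Problem \eqref{HV} was studied for single valued $\Sigma$ in \cite{LLB}. Kumbhakar, Deeksha and Pandey \cite[Theorem 4.1]{KDP} assert approximate controllability for bounded multivalued $\Sigma$ and $\partial F$, a compact semigroup and an invertible $B$. Their proof uses relative compactness of stochastic convolutions in $C(I,L^2(\Omega,X))$, which the It\^o isometry excludes already for the scalar integrands $\sin(nt)$. The control in that proof also anticipates the noise, a difficulty noted in \cite[Section 6]{JAM}. The usual remedy for lack of compactness is to work with laws and to accept \emph{martingale solutions}, for which the probability space is part of the unknown. One then meets a more basic question:
\begin{quote}
Does an It\^o inclusion with bounded, upper semicontinuous, convex valued coefficients have a martingale solution?
\end{quote}

The results known to us all assume more. Conway \cite{Con} allows a Filippov drift but keeps the noise coefficient continuous. Krylov \cite{Kry} allows measurable coefficients under uniform ellipticity. Da Prato and Frankowska \cite{DF} assume Lipschitz continuity, and Jakubowski, Kamenskii and Raynaud de Fitte \cite{JKR} a weaker quantitative continuity. A further approach assumes that the set of covariances $\{\sigma\sigma^*:\sigma\in\Sigma(t,x)\}$ is convex, or replaces it by its convex hull; see Kisielewicz \cite{Kis} and Levakov and Vas'kovskii \cite{LV}. With one Brownian motion, convexity of the covariances forces each $\Sigma(t,x)$ to lie on a line through the origin.

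We show that the answer depends on the dimension.
\begin{itemize}
\item In dimension three it is negative, even if an arbitrary continuous adapted process of finite variation may be added as a control (Theorem \ref{non}). The coefficient is time independent and can be taken arbitrarily close to a constant vector. Unlike the equations of \cite{Bar,HR}, which have weak solutions but no strong ones, this inclusion has no solution on any probability space.
\item In dimensions one and two it is positive, for finitely many Brownian motions and linear growth (Theorem \ref{plane}). Neither ellipticity nor convexity of the covariances is needed.
\item For surjective $B$ and finitely many Brownian motions, the same threshold decides whether all problems \eqref{HV} of this class are approximately controllable in the martingale sense (Corollary \ref{iff}).
\end{itemize}

The counterexample tilts a field of planes on finer and finer scales, in the spirit of Nash's corrugations \cite{Nash}, and tests solutions with rapidly oscillating functions, as in homogenization. The planar theorem uses extreme occupation measures, a familiar tool for nondegenerate diffusions with controlled drift \cite{Bor}. Its last step follows the weak type argument of Allard \cite{All} and of De Philippis and Rindler \cite{DR}. The bounded perturbation used there is an analogue of Uy's theorem \cite{Uy}.

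The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 collects the results that we quote.
\item[(2)] Section 3 fixes the solution concepts and hypotheses.
\item[(3)] Section 4 proves the nonexistence and existence theorems.
\item[(4)] Section 5 treats approximate controllability.
\item[(5)] Section 6 applies the results to temperature control.
\item[(6)] Section 7 contains the proofs of two standard lemmas.
\end{itemize}

\section{Preliminaries}
We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $a:c=\operatorname{tr}(ac)$ and $D^2:a=\sum_{i,j}\partial_i\partial_ja_{ij}$. The operators $\nabla$, $\dv$ and $D^2$ act on the space variable. The Lebesgue measure of a set $S$ is $|S|$.

\subsection{Some Facts on Diffusions and Parabolic Equations}
Let $b:I\times\R^d\to\R^d$ and $a:I\times\R^d\to\mathbb S^d$ be Borel, with $a\ge0$, and let $\nu$ be a probability measure on $\R^d$. A finite nonnegative measure $\mu=\mu_t(dx)\,dt$ solves the Fokker--Planck equation if $a,b\in L^1(\mu)$ and
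\begin{equation}\label{FP}
\int L\varphi\,d\mu+\int\varphi(0,\cdot)\,d\nu=0,\qquad L=\partial_t+b\cdot\nabla+\tfrac12a:D^2,
\end{equation}
for all $\varphi\in C_c^\infty([0,T)\times\R^d)$. A cutoff argument shows that almost every $\mu_t$ is then a probability measure.

\begin{theorem}\label{super}
Let $\mu$ solve \eqref{FP}.
\begin{itemize}
\item[(i)] {\rm\cite[Remark 2.3 and Theorem 2.5]{Tre}} There is a continuous process $q$ with initial law $\nu$, and law $\mu_t$ at almost every time $t$, such that $q-q(0)-\int_0^\cdot b(t,q)\,dt$ is a local martingale with quadratic variation $\int_0^\cdot a(t,q)\,dt$.
\item[(ii)] {\rm\cite[Section 6.3]{BKRS}} The restriction of $\mu$ to $\{\det a>0\}$ is absolutely continuous with respect to Lebesgue measure.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite{FR}, \cite[Chapter I, \S5]{Ste}}]\label{CZ}
Let $a_0\in\mathbb S^d$ be positive definite and let $H$ be the fundamental solution of $\partial_t-\frac12a_0:D^2$. Then $H,\nabla H\in L^1_{\rm loc}(\R^{1+d})$. Moreover, for bounded compactly supported $f$ and $\lambda>0$,
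\[
\big|\{|D^2(H*f)|>\lambda\}\big|\le C(a_0)\,\lambda^{-1}\|f\|_{L^1}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem V.8.1]{LSU}}]\label{quasi}
Let $\alpha(t,x,w)\in\mathbb S^d$ and $\eta(t,x,w)\in\R^d$ be smooth on $I\times\R^d\times\R$, and bounded with all derivatives when $w$ ranges over a bounded set. Suppose that $\alpha$ is uniformly positive definite and $|\dv_x\eta|\le C(1+|w|)$. Then the problem
\[
\partial_tw=\dv\big(\alpha(t,x,w)\nabla w+\eta(t,x,w)\big),\qquad w(0,\cdot)=0,
\]
has a bounded classical solution on $I\times\R^d$.
\end{theorem}

\subsection{Multivalued Maps}
We call a multimap between subsets of Euclidean spaces \emph{regular} if it has nonempty compact convex values and its graph is closed relative to its domain. A locally bounded regular multimap is upper semicontinuous.

\begin{lemma}\label{patch}
{\rm(i)} Let $\Gamma$ be regular, let $D_j$ be disjoint open subsets of its domain, and let $\Gamma_j\subset\Gamma$ be regular on $D_j$. Then the multimap equal to $\Gamma_j$ on each $D_j$ and to $\Gamma$ elsewhere is regular.

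{\rm(ii)} The intersection of a decreasing sequence of regular multimaps is regular.
\end{lemma}
\begin{proof}
In (i), closedness of the graph at a point of $D_j$ follows from that of $\Gamma_j$, and at any other point from that of $\Gamma$. Part (ii) follows from compactness of the values.
\end{proof}

We use two selection theorems \cite[Theorems 18.18 and 18.1]{Kec}. A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel selection (Arsenin--Kunugui). An arbitrary Borel subset has a universally measurable selection over its projection (Jankov--von Neumann).

\subsection{Nonsmooth Analysis}
We denote by $F^0(t,x;\cdot)$ the Clarke directional derivative of $F(t,\cdot)$ and by
\[
\partial F(t,x)=\{f\in X:\langle f,\xi\rangle\le F^0(t,x;\xi)\ \text{for all }\xi\in X\}
\]
its subdifferential. If $X=\R^d$, then $\partial F(t,\cdot)$ is regular \cite[Section 2.1]{Cla}. If $F$ is also Borel in $t$, then $F^0$ is Borel, so $\partial F$ has a Borel graph.

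\section{Concepts of Solutions}
Let $W$ be a $Q$-Wiener process, and let $\mathcal L^2_0$ be the corresponding space of Hilbert--Schmidt integrands with values in $X$. Our hypotheses are the following.
\begin{itemize}
\item[(F)] $F(\cdot,x)$ is Borel for every $x$, and $F(t,\cdot)$ is locally Lipschitz for every $t$.
\item[($\Sigma$)] $\Sigma:I\times X\multimap\mathcal L_0^2$ has a Borel graph and nonempty compact convex values, and each $\Sigma(t,\cdot)$ has a weakly sequentially closed graph.
\item[(L)] $\|f\|+\|\sigma\|\le C(1+\|x\|)$ for all $f\in\partial F(t,x)$ and $\sigma\in\Sigma(t,x)$.
\end{itemize}

\begin{definition}
A martingale solution of \eqref{HV} consists of a filtered probability space, a $Q$-Wiener process $W$ relative to its filtration, a continuous adapted process $q$, and progressively measurable processes $u,f,\sigma$ that are square integrable on $I\times\Omega$. We require that $f\in\partial F(t,q)$ and $\sigma\in\Sigma(t,q)$ almost everywhere and that, for all $\xi\in D(A^*)$ and $t\in I$,
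\begin{equation}\label{weak}
\langle q(t)-x_0,\xi\rangle=\int_0^t\big[\langle q,A^*\xi\rangle+\langle Bu+f,\xi\rangle\big]ds+\int_0^t\langle\xi,\sigma\,dW\rangle\quad\text{a.s.}
\end{equation}
\end{definition}

The weak and mild solutions of the inclusion in \cite{KDP} are martingale solutions whose filtration is generated by $W$. Bounding $\langle f,\xi\rangle$ by $F^0(s,q;\xi)$ in \eqref{weak} gives the hemivariational inequality. For $F=0$ the inequality, applied to $\pm\xi$, is equivalent to \eqref{weak}.

\begin{definition}
Problem \eqref{HV} is approximately controllable in the martingale sense if the following holds. For every $x_0\in X$, every $X$-valued Borel functional $Z$ of the Wiener path with $\E\|Z(W)\|^2<\infty$, and every $\epsilon>0$, some martingale solution satisfies $\E\|q(T)-Z(W)\|^2<\epsilon$.
\end{definition}

In finite dimensions we also consider the uncontrolled inclusion
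\begin{equation}\label{SDI}
dq\in G(t,q)\,dt+\Sigma(t,q)\,dW,\qquad q(0)\sim\nu,
\end{equation}
where $W$ is a standard Brownian motion in $\R^m$. Martingale solutions are defined in the same way. We assume:
\begin{itemize}
\item[(H)] $G:I\times\R^d\multimap\R^d$ and $\Sigma:I\times\R^d\multimap\R^{d\times m}$ have Borel graphs, are regular in $x$ for each $t$, and have values bounded by $C(1+|x|)$. The law $\nu$ has a finite fourth moment.
\end{itemize}
Put $\cA(t,x)=\{\sigma\sigma^*:\sigma\in\Sigma(t,x)\}$. Both $\cA$ and its convex hull $\co\cA$ have Borel graphs, by the Arsenin--Kunugui theorem, and $\co\cA(t,\cdot)$ is regular.

\begin{definition}
A relaxed solution of \eqref{SDI} is a law on $C(I,\R^d\times\R^d\times\mathbb S^d)$ under which the coordinate process $(q,\mathsf b,\mathsf a)$ has these properties:
\begin{itemize}
\item[(1)] $q(0)\sim\nu$, and $\mathsf b,\mathsf a$ are absolutely continuous and start at zero;
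\item[(2)] $\dot{\mathsf b}\in G(t,q)$ and $\dot{\mathsf a}\in\co\cA(t,q)$ almost everywhere;
\item[(3)] $N=q-q(0)-\mathsf b$ and $NN^*-\mathsf a$ are martingales.
\end{itemize}
It is strict if $\dot{\mathsf a}\in\cA(t,q)$ almost everywhere.
\end{definition}

Let $\mathcal P$ be the set of relaxed solutions. To $P\in\mathcal P$ we attach the triple of measures $\pi(P)=(\mu,b\mu,a\mu)$ on $I\times\R^d$ given by
\[
\int\varphi\,(1,b,a)\,d\mu=\E^P\int_0^T\varphi(t,q(t))\,(1,\dot{\mathsf b}(t),\dot{\mathsf a}(t))\,dt,\qquad\varphi\in C_c(I\times\R^d),
\]
and we put $\mathcal R=\pi(\mathcal P)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{relax}
Assume {\rm(H)}.
\begin{itemize}
\item[(i)] $\mathcal P$ is nonempty, convex and weakly compact, and $\pi$ is affine and continuous for the vague topology.
\item[(ii)] $\mathcal R$ consists exactly of the triples $(\mu,b\mu,a\mu)$ such that $\mu$ solves \eqref{FP}, and $b\in G$ and $a\in\co\cA$ hold $\mu$-almost everywhere.
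\item[(iii)] The strict relaxed solutions form a Borel subset of $\mathcal P$. They are exactly the laws of $(q,\int_0^\cdot f\,dt,\int_0^\cdot\sigma\sigma^*dt)$ for martingale solutions $dq=f\,dt+\sigma\,dW$ of \eqref{SDI}.
\end{itemize}
\end{lemma}

\section{Nonexistence and Existence Results}
\subsection{Nonexistence in Dimension Three}
Let $K_*=\{1\}\times[1,2]^2$. A \emph{square} is a subset of $K_*$ of the form $e+\{0\}\times[-r,r]^2$ with $r>0$.

\begin{theorem}\label{non}
For every square $K$ there is an upper semicontinuous multimap $\Sigma_*:\R^3\multimap K$ with nonempty compact convex values and the following property. On any filtered probability space, let $\beta$ be a real Brownian motion, $\tau$ a bounded stopping time, $\sigma$ a progressively measurable process, and $V$ a continuous adapted process of finite variation. If a continuous adapted process $q$ satisfies
\begin{equation}\label{semi}
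dq=dV+\sigma\,d\beta\quad\text{on }[0,\tau],
\end{equation}
and $\sigma(t)\in\Sigma_*(q(t))$ almost everywhere on $[0,\tau]$, then $\tau=0$ almost surely.
\end{theorem}

We first describe the idea. The allowed noise vectors will depend essentially on one parameter $s$. If they are tangent to the level surfaces of a quadratic function $y$, then $y(q)$ has no martingale part, and its It\^o drift is a quadratic polynomial $\phi(s)$. Prescribing the sign of $\phi(s)$ on alternating thin layers confines $y(q)$, so that $\phi(s)$ has time average close to zero.

We do this on alternate scales with two polynomials that have no common zero. On the layers of one scale, $s$ is kept near a zero of the \emph{other} polynomial. Scale $n+1$ then does not disturb scale $n$, while scale $n+2$ makes the time spent in the layers of scale $n$ small. Off all the layers both polynomials must vanish, which is impossible.

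Call $(q,\tau)$ \emph{admissible} if \eqref{semi} holds, $\sigma\in K_*$, $\tau\le1$, and the variation of $V$ on $[0,\tau]$ is at most $1$. For such a process and a bounded Borel function $f$ of the position and the noise vector, write
\[
\M(f)=\E\int_0^\tau f(q(t),\sigma(t))\,dt.
\]
The following estimate is proved in the Appendix.

\begin{lemma}\label{slab}
Every admissible process satisfies $\M(\one_{\{|x_i-c|\le\delta\}})\le16\delta$ for all $i\in\{1,2,3\}$, $c\in\R$ and $\delta>0$.
\end{lemma}

A \emph{cube} will mean an open dyadic cube of $\R^3$. By Lemma \ref{slab}, admissible processes spend no time on the faces of cubes. We therefore ignore faces when we subdivide a cube or compute $\M$.

\begin{lemma}\label{block}
Let $D_0$ be a cube, $K$ a square and $\epsilon>0$. There are a regular multimap $\Gamma:D_0\multimap K$ and a countable family $\mathcal G$ of disjoint cubes in $D_0$ such that:
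\begin{itemize}
\item[(i)] on each cube of $\mathcal G$, the multimap $\Gamma$ is constant and its value is a square;
\item[(ii)] if an admissible process satisfies $\sigma\in\Gamma(q)$ almost everywhere on $\{t\le\tau,\ q\in D_0\}$, then
\[
\M(\one_{D_0})\le\epsilon\qquad\text{and}\qquad\M(\one_{D_0\setminus\bigcup\mathcal G})=0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(STEP-I)} \emph{Notation.} Write $K=(1,e_2,e_3)+\{0\}\times[-4\rho,4\rho]^2$ and use the linear coordinates
\[
\xi_1=x_1,\qquad\xi_2=(x_2-e_2x_1)/\rho,\qquad\xi_3=(x_3-e_3x_1)/\rho,\qquad\xi'=(\xi_1,\xi_2).
\]
Cubes still refer to the original coordinates, and squares remain squares. We write noise vectors as $(1,s,\zeta)$ in the new coordinates. For $p\in\R^2$ and $\theta>0$ put
\[
S(p,\theta)=\{(1,s,\zeta):|s|\le4,\ |\zeta-p\cdot(1,s)|\le\theta\},
\]
so that $K=S(0,4)$. For $n\ge1$ define
\[
h_n(\xi')=\xi_2^2-2(-1)^n\xi_1\xi_2-3\xi_1^2,\qquad\phi_n(s)=h_n(1,s),
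\]
and let $s_n^+=-3(-1)^n$ and $s_n^-=(-1)^n$. Thus $\phi_1=(s+3)(s-1)$, $\phi_2=(s-3)(s+1)$ and $\phi_{n+2}=\phi_n$. Also
\begin{equation}\label{roots}
\phi_n(s_n^+)=12,\qquad\phi_n(s_n^-)=-4,\qquad\phi_{n+1}(s_n^\pm)=0.
\end{equation}
Let $\epsilon_n=2^{-n}\epsilon_0$, where $\epsilon_0\in(0,\frac14]$ will be fixed in STEP-VI. Below, $C$ denotes constants that depend only on $K$.

\medskip
\textbf{(STEP-II)} \emph{Construction.} Start with $R_0=D_0$, $p_0=0$, $\theta_0=4$ and $\Gamma_0\equiv K$. Suppose that $R_{n-1}$ is a finite union of disjoint cubes, that $p_{n-1}$ is affine on each of them, and that $\Gamma_{n-1}$ is regular on $D_0$ and equals $S(p_{n-1}(\xi),\theta_{n-1})$ on $R_{n-1}$. We make four successive choices.

(a) Subdivide $R_{n-1}$ into a finite family $\mathcal D_n$ of cubes. On $D\in\mathcal D_n$, with centre $c=(c',c_3)$, set
\begin{align*}
p_n(\xi)&=p_{n-1}(c)+\epsilon_n^{-1}\nabla h_n(\xi'-c'),\\
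y_D(\xi)&=h_n(\xi'-c')+\epsilon_n\big(p_{n-1}(c)\cdot\xi'-\xi_3\big).
\end{align*}
Take the cubes so small that $|p_n-p_{n-1}|\le\theta_{n-1}/10$ on each of them.

(b) Choose $\chi_D\in C_c^\infty(D)$, with $0\le\chi_D\le1$, such that
\begin{equation}\label{cut}
\sum_{D\in\mathcal D_n}\M(\one_D-\chi_D)\le\epsilon_n
\end{equation}
for every admissible process. This is possible by Lemma \ref{slab}, since there are finitely many faces.

(c) Choose $0<\theta_n\le\theta_{n-1}/2$ with $\theta_n\sum_{D\in\mathcal D_n}\|\chi_D\|_{C^2}\le\epsilon_n$. Since $|(1,s)|\le5$, we have $S(p_n,\theta_n)\subset S(p_{n-1},\theta_{n-1})$ at each point. Summing the bounds in (a) also gives $|p_n|\le1$.

(d) Put $g_n=\sin(2\pi y_D/\theta_n)$ on $D\in\mathcal D_n$. Subdivide each $D$ into finitely many cubes on which $g_n$ oscillates by at most $\epsilon_n$ and $p_n$ by at most $\theta_n/10$. Let $O_n^\pm$ be the union of those small cubes at whose centre $\pm g_n\ge\frac12$. Let $O_n=O_n^+\cup O_n^-$, and let $R_n$ be the union of the other small cubes. Up to faces,
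\begin{equation}\label{layers}
\{\pm g_n\ge\tfrac34\}\subset O_n^\pm\subset\{\pm g_n\ge\tfrac14\}.
\end{equation}

We now define $\Gamma_n$. On $R_n$ it equals $S(p_n(\xi),\theta_n)$. On a small cube of $O_n^\pm$ with centre $c$ it equals a fixed square centred at $(1,s_n^\pm,p_n(c)\cdot(1,s_n^\pm))$. By (d) and \eqref{roots}, this square can be taken so small that it lies in $S(p_n(\xi),\theta_n)$ for every $\xi$ in the cube, and that its elements satisfy
\begin{equation}\label{forced}
\pm\phi_n(s)\ge2,\qquad|\phi_{n+1}(s)|\le\epsilon_n.
\end{equation}
Everywhere else $\Gamma_n=\Gamma_{n-1}$. By Lemma \ref{patch}, the multimaps $\Gamma_n\subset\Gamma_{n-1}$ are regular, and so is $\Gamma=\bigcap_n\Gamma_n$.

Let $\mathcal G$ consist of the small cubes of all the sets $O_n$. Later stages change nothing on $O_n$, so (i) holds. From now on we fix a process as in (ii).

\medskip
\textbf{(STEP-III)} \emph{An averaging estimate.} Fix smooth $1$-periodic functions $\psi_\pm\ge0$ of mean one, supported in $\{r:\pm\sin2\pi r\ge\frac34\}$. Let $\psi$ be one of the three functions $1-\psi_+$, $1-\psi_-$ and $\sin(2\pi\,\cdot)$. We claim that
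\begin{equation}\label{avg}
\sum_{D\in\mathcal D_n}\big|\M\big(\one_D\,\psi(y_D/\theta_n)\,\phi_n\big)\big|\le C\epsilon_n.
\end{equation}
Since $\psi$ has mean zero, it has a bounded primitive $\Psi$. Put $\Phi=\theta_n\chi_D\Psi(y_D/\theta_n)$. We have $\nabla y_D=\epsilon_n(p_n,-1)$. Hence, for $w=(1,s,\zeta)\in S(p_n(\xi),\theta_n)$,
\[
|\nabla y_D|\le2\epsilon_n,\qquad|\nabla y_D\cdot w|\le\theta_n,\qquad\tfrac12D^2y_D[w,w]=\phi_n(s).
\]
With $\Psi,\psi,\psi'$ evaluated at $y_D/\theta_n$, we compute
\begin{align*}
\nabla\Phi&=\chi_D\psi\nabla y_D+\theta_n\Psi\nabla\chi_D,\\
\tfrac12D^2\Phi[w,w]&=\chi_D\psi\phi_n(s)+\frac{\chi_D\psi'}{2\theta_n}(\nabla y_D\cdot w)^2\\
&\quad+\psi\,(\nabla\chi_D\cdot w)(\nabla y_D\cdot w)+\frac{\theta_n}2\Psi\,D^2\chi_D[w,w].
\end{align*}
The last three terms, and $\Phi$ itself, are bounded by $C\theta_n\|\chi_D\|_{C^2}$. Off the faces we have $\Gamma\subset S(p_n,\theta_n)$ on $D$. Taking expectations in It\^o's formula for $\Phi(q)$ therefore gives
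\[
\big|\M\big(\chi_D\psi(y_D/\theta_n)\phi_n\big)\big|\le C\epsilon_n\,\E\int_0^\tau\chi_D(q)\,|dV|+C\theta_n\|\chi_D\|_{C^2}.
\]
Sum over $D$, and use $\sum_D\chi_D\le1$, the choice (c) and \eqref{cut}. This proves \eqref{avg}.

\medskip
\textbf{(STEP-IV)} \emph{The averages of $\phi_n$ are small.} By \eqref{layers} and \eqref{forced},
\[
\M\big(\one_D\psi_+(y_D/\theta_n)\phi_n\big)\ge0\ge\M\big(\one_D\psi_-(y_D/\theta_n)\phi_n\big).
\]
Consequently
\[
\M\big(\one_D(1-\psi_+)(y_D/\theta_n)\phi_n\big)\le\M(\one_D\phi_n)\le\M\big(\one_D(1-\psi_-)(y_D/\theta_n)\phi_n\big),
\]
and \eqref{avg} yields
\begin{equation}\label{mean}
\sum_{D\in\mathcal D_n}|\M(\one_D\phi_n)|\le C\epsilon_n.
\end{equation}

\medskip
\textbf{(STEP-V)} \emph{Little time is spent in $O_n$.} Up to faces, $R_{n-1}$ is the disjoint union of $O_n$, $O_{n+1}$ and $R_{n+1}$. We estimate $g_n\phi_n$ on each part.

On $O_n$ we have $g_n\phi_n\ge\frac12$, by \eqref{layers} and \eqref{forced}. On $O_{n+1}$ we have $|g_n\phi_n|\le|\phi_{n+2}|\le\epsilon_{n+1}$, by \eqref{forced} at stage $n+1$. The set $R_{n+1}$ is subdivided by $\mathcal D_{n+2}$, and $g_n$ oscillates by at most $\epsilon_n$ on each cube of that family. So \eqref{mean} at stage $n+2$ gives
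\[
|\M(\one_{R_{n+1}}g_n\phi_n)|\le\sum_{D\in\mathcal D_{n+2}}|\M(\one_D\phi_{n+2})|+C\epsilon_n\le C\epsilon_n.
\]
Finally $|\M(\one_{R_{n-1}}g_n\phi_n)|\le C\epsilon_n$ by \eqref{avg}. Together these estimates give
\begin{equation}\label{rare}
\M(\one_{O_n})\le C\epsilon_n.
\end{equation}

\medskip
\textbf{(STEP-VI)} \emph{No time is spent in $R_\infty=\bigcap_nR_n$.} By \eqref{mean}, $|\M(\one_{R_{n-1}}\phi_n)|\le C\epsilon_n$. Letting $n\to\infty$ through odd and through even integers, we get $\M(\one_{R_\infty}\phi_i)=0$ for $i=1,2$. The same holds when $\tau$ is replaced by any smaller stopping time, because the stopped process still satisfies the assumptions of (ii). Hence
\[
t\longmapsto\int_0^{t\wedge\tau}\one_{R_\infty}(q(r))\,\phi_i(s(r))\,dr
\]
is a martingale. Its paths are Lipschitz, so it vanishes. Since $\phi_1$ and $\phi_2$ have no common zero, $\M(\one_{R_\infty})=0$.

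Up to faces, $D_0\setminus\bigcup\mathcal G=R_\infty$, which gives the second assertion of (ii). By \eqref{rare}, $\M(\one_{D_0})=\sum_n\M(\one_{O_n})\le C\epsilon_0$. As $C$ depends only on $K$, we may fix $\epsilon_0\le\epsilon/C$ at the outset.
\end{proof}

\begin{proof}[Proof of Theorem \ref{non}]
Let $\Sigma_0\equiv K$ and let $\mathcal G_0$ be the family of unit cubes. Suppose that $\Sigma_k$ is regular and equals a fixed square on each member of a countable family $\mathcal G_k$ of disjoint cubes. Choose $\epsilon_D>0$ with $\sum_{D\in\mathcal G_k}\epsilon_D\le2^{-k}$, and apply Lemma \ref{block} to each $D\in\mathcal G_k$, its square and $\epsilon_D$.

Replacing $\Sigma_k$ on each $D$ by the resulting multimap defines $\Sigma_{k+1}\subset\Sigma_k$. Let $\mathcal G_{k+1}$ be the union of the resulting families of cubes. By Lemma \ref{patch}, all $\Sigma_k$ are regular, and so is $\Sigma_*=\bigcap_k\Sigma_k$.

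Let $(q,\tau)$ be as in the theorem. Replace $\tau$ by the minimum of $\tau$, $1$ and the time at which the variation of $V$ reaches $1$. This does not change the event $\{\tau>0\}$, and it makes the process admissible. By induction and Lemma \ref{block}(ii), the process spends no time outside $\bigcup\mathcal G_k$. Therefore
\[
\E\tau=\sum_{D\in\mathcal G_k}\M(\one_D)\le2^{-k}\qquad\text{for every }k,
\]
and $\tau=0$ almost surely.
\end{proof}

\subsection{Existence in Dimensions One and Two}
\begin{theorem}\label{plane}
Assume {\rm(H)} and $d\le2$. For every relaxed solution of \eqref{SDI} there is a martingale solution with the same law of $q(t)$ for every $t\in I$. In particular, martingale solutions exist, and the laws that they attain at a given time form a convex, weakly compact set.
\end{theorem}

We treat singular and nonsingular covariances separately. The dimension enters only through the singular ones.

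\begin{lemma}\label{sing}
If $d\le2$, every singular matrix in $\co\cA(t,x)$ belongs to $\cA(t,x)$.
\end{lemma}
\begin{proof}
Let $a=\sum_i\lambda_i\sigma_i\sigma_i^*$ be a convex combination with $\lambda_i>0$ and $\sigma_i\in\Sigma(t,x)$, and let $av=0$ with $v\ne0$. Then every $\sigma_i$ lies in the convex set $\Sigma'=\{\sigma\in\Sigma(t,x):\sigma^*v=0\}$. If $d=1$, then $\sigma_i=0$ and we are done.

If $d=2$, let $e$ be a unit vector orthogonal to $v$. On $\Sigma'$ we have $\sigma\sigma^*=|\sigma|^2ee^*$. Since $\Sigma'$ is connected, $|\sigma|^2$ takes the value $\sum_i\lambda_i|\sigma_i|^2$ somewhere on $\Sigma'$.
\end{proof}

\begin{lemma}\label{ext}
Assume {\rm(H)}. If $(\mu,b\mu,a\mu)$ is an extreme point of $\mathcal R$, then $a\in\cA$ holds $\mu$-almost everywhere on $\{\det a>0\}$.
\end{lemma}
\begin{proof}
Suppose not. A matrix in $\co\cA\setminus\cA$ is not an extreme point of $\co\cA$. By Borel selection and inner regularity, there are a compact set $E\subset(0,T)\times\R^d$ with $\mu(E)>0$ and a Borel map $c:E\to\mathbb S^d$ such that
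\[
\det a>0,\qquad c\ne0,\qquad a\pm c\in\co\cA\qquad\text{on }E.
\]
The map $c$ is bounded, and we extend it by zero. By Theorem \ref{super}(ii), $\one_E\mu$ has a Lebesgue density $k\in L^1$, which we take to vanish off $E$.

\medskip
\textbf{(STEP-I)} \emph{A bounded perturbation of the smoothed equation.} Let $\rho_n\ge0$ be a mollifier supported in $(-\frac1n,0)\times\{|x|<\frac1n\}$, and put
\[
m_n=\rho_n*\mu+\tfrac1n,\quad b_n=\rho_n*(b\mu),\quad a_n=\rho_n*(a\mu)+\tfrac1n\mathrm{Id},\quad c_n=\rho_n*(c\mu).
\]
These functions are smooth and bounded with all derivatives, and $a_n\pm c_n\ge\frac1n\mathrm{Id}$. On the strip $Y_n=[0,T-\frac1n]\times\R^d$, equation \eqref{FP} gives
\begin{equation}\label{mn}
\partial_tm_n+\dv b_n=\tfrac12D^2:a_n.
\end{equation}
Fix $\gamma\in C^\infty(\R)$ that is positive on $(-1,1)$, vanishes elsewhere and satisfies $|\gamma'|\le1$. On $Y_n$ consider
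\begin{equation}\label{rn}
\partial_t(m_nr_n)+\dv(b_nr_n)=\tfrac12D^2:\big(a_nr_n+c_n\gamma(r_n)\big),\qquad r_n(0,\cdot)=0.
\end{equation}
For the unknown $w_n=m_nr_n$ this is a problem as in Theorem \ref{quasi}, with
\[
\alpha=\frac{a_n+\gamma'(w/m_n)\,c_n}{2m_n}.
\]
So it has a bounded classical solution. On the open set where $|r_n|>1$ we have $\gamma(r_n)=0$, and \eqref{mn} reduces \eqref{rn} to
\[
m_n\partial_tr_n=\tfrac12a_n:D^2r_n+(\dv a_n-b_n)\cdot\nabla r_n.
\]
The maximum principle for bounded solutions, applied on $\{r_n>1\}$ and on $\{r_n<-1\}$, shows that both sets are empty. Hence $\vartheta_n=\gamma(r_n)$ satisfies $0\le\vartheta_n\le1-|r_n|$. We extend both $r_n$ and $\vartheta_n$ by zero outside $Y_n$.

\medskip
\textbf{(STEP-II)} \emph{Consequences of extremality.} Write $z=(t,x)$ and $\check\rho_n(z)=\rho_n(-z)$. Along a subsequence, $\check\rho_n*r_n\to r$ and $\check\rho_n*\vartheta_n\to\vartheta$ weakly$^*$ in $L^\infty(\mu)$, and $0\le\vartheta\le1-|r|$. For $f\in L^1(\mu)$ and $\varphi\in C_c(\R^{1+d})$, uniform continuity of $\varphi$ gives
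\begin{equation}\label{lim}
\int\varphi\,r_n\,\rho_n*(f\mu)\,dz=\int\check\rho_n*(\varphi r_n)\,f\,d\mu\longrightarrow\int\varphi\,rf\,d\mu,
\end{equation}
and likewise for $\vartheta_n$. Passing to the limit in the weak form of \eqref{rn}, we find
\[
\int\big(rL\varphi+\tfrac12\vartheta\,c:D^2\varphi\big)\,d\mu=0,\qquad\varphi\in C_c^\infty([0,T)\times\R^d).
\]
Thus $\mu^\pm=(1\pm r)\mu$ solves \eqref{FP} with drift $b$ and covariance
\[
a^\pm=a\pm\frac{\vartheta}{1\pm r}\,c\in\co\cA,
\]
where $0/0=0$. By Lemma \ref{relax}(ii), both triples $(\mu^\pm,b\mu^\pm,a^\pm\mu^\pm)$ lie in $\mathcal R$. Their midpoint is the given extreme point. Hence $r=0$ and $\vartheta c=0$ $\mu$-almost everywhere.

From $r=0$ and \eqref{lim} we obtain
\begin{equation}\label{wk}
w_n,\ r_nb_n,\ r_na_n\longrightarrow0\quad\text{in distributions},
\end{equation}
and these sequences are bounded in $L^1_{\rm loc}$. From $\vartheta=0$ on $E$ we obtain $\int\vartheta_n\,(\rho_n*k)\,dz\to0$. Since $|c_n|\le C\rho_n*k$, and $\rho_n*k\to k$ in $L^1$, it follows that
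\begin{equation}\label{small}
\|\vartheta_nc_n\|_{L^1}\to0\qquad\text{and}\qquad\int\gamma(r_n)\,k\,dz\to0.
\end{equation}
The second limit shows that $|r_n|\to1$ in measure on $\{k>0\}$. As $|w_n|\ge|r_n|\,(\rho_n*k)$, we conclude that
\begin{equation}\label{big}
\big|\{|w_n|<k/2\}\big|\longrightarrow0.
\end{equation}

\medskip
\textbf{(STEP-III)} \emph{The oscillation \eqref{wk}, \eqref{big} is impossible.} Let $Q_\delta$ be the parabolic cylinder $\{|t-t_0|<\delta^2,\ |x-x_*|<\delta\}$ with centre $z_0=(t_0,x_*)$. By the differentiation theorem for measures along these cylinders, we can choose $z_0\in E$ such that $k_0=k(z_0)>0$ and, with $a_0=a(z_0)$,
\begin{equation}\label{leb}
\int_{Q_\delta}|k-k_0|\,dz+\int_{Q_\delta}|a-a_0|\,d\mu=o(|Q_\delta|)\qquad(\delta\to0).
\end{equation}
Fix a small $\delta$ and $\chi\in C_c^\infty(Q_{2\delta})$ with $0\le\chi\le1$ and $\chi=1$ on $Q_\delta$. Put $N_n=r_n(a_n-m_na_0)+\vartheta_nc_n$. By \eqref{small},
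\begin{equation}\label{N}
\limsup_n\|\chi N_n\|_{L^1}\le\int_{Q_{2\delta}}|a-a_0|\,d\mu.
\end{equation}
Equation \eqref{rn} reads $(\partial_t-\frac12a_0:D^2)w_n=\frac12D^2:N_n-\dv(r_nb_n)$. Multiplying it by $\chi$ gives
\[
(\partial_t-\tfrac12a_0:D^2)(\chi w_n)=\tfrac12D^2:(\chi N_n)+\dv v_n+f_n.
\]
Here $v_n$ and $f_n$ are linear combinations of the components of $w_n$, $r_nb_n$ and $N_n$, with fixed coefficients in $C_c^\infty(Q_{2\delta})$. By \eqref{wk} and \eqref{small}, they are bounded in $L^1$ and tend to zero in distributions. With $H$ as in Theorem \ref{CZ},
\[
\chi w_n=\tfrac12D^2:\big(H*(\chi N_n)\big)+\nabla H*v_n+H*f_n.
\]
The last two terms tend to zero in $L^1(Q_\delta)$, as one sees by approximating the kernels in $L^1_{\rm loc}$ by smooth functions. Theorem \ref{CZ}, \eqref{N} and \eqref{leb} now yield
\[
\limsup_n\big|Q_\delta\cap\{|w_n|>k_0/4\}\big|\le\frac{C(a_0)}{k_0}\int_{Q_{2\delta}}|a-a_0|\,d\mu=o(|Q_\delta|).
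\]
On the other hand, by \eqref{big} and \eqref{leb} the left side is at least
\[
|Q_\delta\cap\{k>k_0/2\}|=(1-o(1))|Q_\delta|.
\]
For small $\delta$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
By Lemmas \ref{sing} and \ref{ext}, an extreme point of $\mathcal R$ satisfies $a\in\cA$ $\mu$-almost everywhere. By Theorem \ref{super}(i), it is the image under $\pi$ of a strict relaxed solution. Lemma \ref{relax}(iii) and the Jankov--von Neumann theorem allow us to choose this solution, $P_e$, as a universally measurable function of the extreme point $e$.

Let $P\in\mathcal P$. By Lemma \ref{relax}(i), $\mathcal R$ is convex, compact and metrizable. Choquet's theorem gives a probability measure $\lambda$ on its extreme points with barycentre $\pi(P)$. The mixture $P'=\int P_e\,\lambda(de)$ is a strict relaxed solution, and $\pi(P')=\pi(P)$. So $q(t)$ has the same law under $P$ and $P'$ for almost every $t$, and by continuity for every $t$.

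By Lemma \ref{relax}(iii), $P'$ comes from a martingale solution. The attainable laws at time $t$ therefore form a continuous affine image of the nonempty compact convex set $\mathcal P$.
\end{proof}

\section{Approximate Controllability Results}
\begin{theorem}\label{control}
\begin{itemize}
\item[(i)] Let $3\le\dim X\le\infty$, let $A$ be any generator, and let $Q\ne0$. There is a bounded, time independent $\Sigma$ satisfying {\rm($\Sigma$)} such that \eqref{HV} has no martingale solution, for any $B$, $F$, $x_0$, $T>0$ and any control. The union of the values of $\Sigma$ can be given arbitrarily small diameter.
\item[(ii)] Let $\dim X\le2$, let $W$ be a standard Brownian motion in $\R^m$, and assume {\rm(F)}, {\rm($\Sigma$)} and {\rm(L)}. Then \eqref{HV} is approximately controllable in the martingale sense in each of the following cases:
\begin{itemize}
\item[(a)] $\partial F$ and $\Sigma$ are bounded, and $(A,B)$ satisfies the Kalman rank condition;
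\item[(b)] $B$ is surjective.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $D(A^*)$ is dense, it contains orthonormal vectors $e_1,e_2,e_3$. Put $\Pi x=(\langle x,e_i\rangle)_{i\le3}$. Let $v$ be a unit eigenvector of $Q$ with eigenvalue $\lambda>0$, so that $\beta=\lambda^{-1/2}\langle W,v\rangle$ is a real Brownian motion. With $\Sigma_*$ from Theorem \ref{non}, define
\begin{equation}\label{lift}
\Sigma(x)=\big\{\lambda^{-1/2}\langle\cdot,v\rangle\,\Pi^*w:\ w\in\Sigma_*(\Pi x)\big\}.
\end{equation}
The map $\Pi$ has finite rank, and the values of $\Sigma$ lie in a fixed three dimensional space. Hence ($\Sigma$) holds. The union of the values has small diameter when the square $K$ is small.

If a martingale solution existed, then \eqref{weak} with $\xi=e_1,e_2,e_3$ would give $d(\Pi q)=dV+w\,d\beta$ on $[0,T]$, with $V$ absolutely continuous and $w\in\Sigma_*(\Pi q)$. This contradicts Theorem \ref{non}.

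\medskip
(ii) Fix $x_0$ and a target $z=Z(W)$. For a bounded deterministic Borel control $u$, the multimap $G(t,x)=Ax+Bu(t)+\partial F(t,x)$ satisfies (H). So Theorem \ref{plane} applies on any subinterval of $I$.

\textbf{(STEP-I)} \emph{Construction of the control.} Let $0<h<T$ and $s=T-h$. Take a martingale solution on $[0,s]$ with $u=0$. Its fourth moments are bounded independently of $h$. Let $z_s$ be the conditional expectation of $Z$, under Wiener measure, given the path on $[0,s]$, and evaluate it at $W$. Choose an $\mathcal F_s$-measurable variable $Y$ with finitely many values $Y_j$, each of positive probability, such that
\[
\E\big|Y-z_s+e^{hA}q(s)\big|^2\le h.
\]
In both cases there are bounded deterministic controls $u_j$ on $[s,T]$ with
\[
\int_s^Te^{(T-t)A}Bu_j(t)\,dt=Y_j.
\]
In case (b) we take $Bu_j(t)=h^{-1}e^{-(T-t)A}Y_j$.

Let $\nu_j$ be the law of $q(s)$ given $Y=Y_j$. It has a finite fourth moment, so Theorem \ref{plane} gives a strict relaxed solution on $[s,T]$ with control $u_j$ and initial law $\nu_j$. Disintegrate this law with respect to its initial state, and on $\{Y=Y_j\}$ continue the process by the resulting kernel evaluated at $q(s)$.

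Lemma \ref{relax}(iii), applied in the joined filtration, supplies the increments of $W$ after time $s$. We obtain a martingale solution on $I$ with the bounded adapted control
\[
u=\one_{(s,T]}\sum_j\one_{\{Y=Y_j\}}u_j.
\]

\textbf{(STEP-II)} \emph{The terminal error.} We have
\[
q(T)=e^{hA}q(s)+Y+\int_s^Te^{(T-t)A}\big(f\,dt+\sigma\,dW\big).
\]
In case (a), $\E(|f(t)|^2+|\sigma(t)|^2)$ is bounded independently of $t$ and $h$. In case (b), the control contributes $h^{-1}(t-s)e^{-(T-t)A}Y$ to $q(t)$, and this is bounded in $L^2(\Omega)$ independently of $h$. Then (L) and Gronwall's inequality give the same bound on $f$ and $\sigma$. In both cases,
\[
\E|q(T)-z|^2\le3\,\E|z_s-z|^2+Ch.
\]
The right side tends to zero with $h$, by martingale convergence and continuity of $W$.
\end{proof}

\begin{corollary}\label{iff}
Let $A$ generate a $C_0$-semigroup on $X$, let $B$ be surjective, and let $W$ be a standard Brownian motion in $\R^m$, $1\le m<\infty$. The following are equivalent.
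\begin{itemize}
\item[(1)] $\dim X\le2$.
\item[(2)] For all $F$ and $\Sigma$ satisfying {\rm(F)}, {\rm($\Sigma$)} and {\rm(L)}, problem \eqref{HV} is approximately controllable in the martingale sense.
\item[(3)] For $F=0$ and every bounded, time independent $\Sigma$ satisfying {\rm($\Sigma$)}, problem \eqref{HV} has a martingale solution for some initial state and some control.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{control}(ii) shows that (1) implies (2). Clearly (2) implies (3). Theorem \ref{control}(i) shows that (3) implies (1).
\end{proof}

\begin{remark}
The multimap \eqref{lift} and $F=0$ satisfy the hypotheses ($\sigma$1)--($\sigma$3) and (F1)--(F3) of \cite{KDP}. Thus \cite[Theorem 4.1]{KDP} fails for every compact semigroup and every invertible $B$ when $\dim X\ge3$ and $Q\ne0$. In dimensions one and two, Theorem \ref{control}(ii) allows linear growth, which the method of \cite{KDP} had to exclude. Our positive results concern martingale solutions. We do not claim that these solutions are adapted to the filtration of $W$.
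\end{remark}

\section{Application}
Consider two adjacent zones with temperatures $y=(y_1,y_2)$. Each has a thermostat of limited power that acts outside a comfort interval $[s_1,s_2]$, with potential
\[
j(r)=\kappa_1(s_1-r)^++\kappa_2(r-s_2)^+,\qquad\kappa_1,\kappa_2\ge0.
\]
Only the first zone has a controlled heater, and one Brownian motion $\beta$ perturbs both:
\begin{equation}\label{zones}
\begin{cases}
dy_1\in\big[y_2-2y_1-\partial j(y_1)+u\big]dt+[g_1^-(y),g_1^+(y)]\,d\beta,\\
dy_2\in\big[y_1-2y_2-\partial j(y_2)\big]dt+[g_2^-(y),g_2^+(y)]\,d\beta.
\end{cases}
\end{equation}
We assume only that $g_i^-\le g_i^+$ are bounded, that $g_i^-$ is lower semicontinuous and that $g_i^+$ is upper semicontinuous.

This is \eqref{HV} with $F(y)=-j(y_1)-j(y_2)$ and a rectangle $\Sigma(y)$. The vectors $B=(1,0)^*$ and $AB=(-2,1)^*$ are independent. By Theorem \ref{control}(ii), system \eqref{zones} is approximately controllable in the martingale sense at every time $T>0$. All its covariances are singular, and they form a nonconvex set as soon as the rectangle contains two independent vectors. So neither ellipticity nor convexity of the covariances is available here.

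Now take the rod considered in \cite{KDP}: $X=L^2(0,\pi)$, $A$ the Dirichlet Laplacian, $B$ the identity, and one Brownian motion. In \eqref{lift} choose $e_i(\theta)=\sqrt{2/\pi}\,\sin(i\theta)$ for $i=1,2,3$. The resulting noise coefficient is bounded and convex valued, has a weakly sequentially closed graph, involves only three Fourier modes, and is as close to an additive noise as we wish. Yet no control produces a solution. This coefficient is nonlocal in $\theta$, and our results do not decide the special case of a noise that acts pointwise on the rod.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{relax}]
(i) The Burkholder--Davis--Gundy and Gronwall inequalities give, uniformly on $\mathcal P$,
\[
\E\sup_{t\in I}|q(t)|^4\le C,\qquad\E|q(t)-q(s)|^4\le C|t-s|^2.
\]
The paths $\mathsf b$ and $\mathsf a$ are Lipschitz with constant $C(1+\sup|q|^2)$. Hence $\mathcal P$ is tight.

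Take a weakly convergent sequence in $\mathcal P$ and realize it as an almost surely uniformly convergent sequence $(q_n,\mathsf b_n,\mathsf a_n)\to(q,\mathsf b,\mathsf a)$. Almost surely, $(\dot{\mathsf b}_n,\dot{\mathsf a}_n)$ converges weakly in $L^2(I)$ to $(\dot{\mathsf b},\dot{\mathsf a})$. Mazur's lemma, upper semicontinuity and convexity give $(\dot{\mathsf b},\dot{\mathsf a})\in(G\times\co\cA)(t,q)$ for almost every $t$. The fourth moment bound lets both martingale properties pass to the limit. So $\mathcal P$ is compact.

The same convergences and dominated convergence show that $\pi$ is continuous. Convexity of $\mathcal P$ and affinity of $\pi$ are immediate.

To see that $\mathcal P\ne\emptyset$, take Borel selections $f$ of $G$ and $\sigma$ of $\Sigma$, and solve
\[
dq_n=f\big(t,q_n(\lfloor nt\rfloor/n)\big)dt+\sigma\big(t,q_n(\lfloor nt\rfloor/n)\big)dW,\qquad q_n(0)\sim\nu.
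\]
The preceding estimates and limit passage apply to this sequence and produce a relaxed solution.

(ii) For $P\in\mathcal P$, the functions $b$ and $a$ are the conditional means of $\dot{\mathsf b}$ and $\dot{\mathsf a}$ given $(t,q(t))$. They therefore lie in the compact convex sets $G$ and $\co\cA$. It\^o's formula gives \eqref{FP}. The converse is Theorem \ref{super}(i), with the moment bound above turning local martingales into martingales.

(iii) The paths that satisfy $\dot{\mathsf a}\in\cA(t,q)$ almost everywhere form a Borel set. Hence the laws giving this set full measure form a Borel set. A martingale solution clearly has a strict law.

Conversely, choose a Borel map $\bar\sigma$ on the graph of $\cA$ with $\bar\sigma(t,x,a)\in\Sigma(t,x)$ and $\bar\sigma\bar\sigma^*=a$. Under a strict law, take left derivatives as progressively measurable versions of $\dot{\mathsf b}$ and $\dot{\mathsf a}$, and put $\sigma=\bar\sigma(t,q,\dot{\mathsf a})$. The continuous martingale $N$ has quadratic variation $\int_0^\cdot\sigma\sigma^*dt$. By the representation theorem \cite[Theorem II.7.1$'$]{IW}, an extension of the probability space carries a Brownian motion $W$ in $\R^m$ with $N=\int_0^\cdot\sigma\,dW$.
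\end{proof}

\begin{proof}[Proof of Lemma \ref{slab}]
Choose a convex $g\in C^2(\R)$ with $g''=1$ on $[c-\delta,c+\delta]$ and $|g'|\le2\delta$. Since $1\le\sigma_i\le2$, we have $\E|q_i(\tau)-q_i(0)|\le3$. It\^o's formula then gives
\[
\tfrac12\M(\one_{\{|x_i-c|\le\delta\}})\le\E\big[g(q_i(\tau))-g(q_i(0))\big]-\E\int_0^\tau g'(q_i)\,dV_i\le6\delta+2\delta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{All} W. K. Allard, An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled, Proc. Sympos. Pure Math. 44 (1986) 1--28.
\bibitem{Bar} M. T. Barlow, One-dimensional stochastic differential equations with no strong solution, J. London Math. Soc. (2) 26 (1982) 335--347.
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner, S. V. Shaposhnikov, Fokker--Planck--Kolmogorov Equations, American Mathematical Society, 2015.
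\bibitem{Bor} V. S. Borkar, Controlled diffusion processes, Probab. Surv. 2 (2005) 213--244.
\bibitem{Cla} F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, 1990.
\bibitem{Con} E. D. Conway, Stochastic equations with discontinuous drift, Trans. Amer. Math. Soc. 157 (1971) 235--245.
\bibitem{DF} G. Da Prato, H. Frankowska, A stochastic Filippov theorem, Stochastic Anal. Appl. 12 (1994) 409--426.
\bibitem{DR} G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016) 1017--1039.
\bibitem{FR} E. B. Fabes, N. M. Rivi\`ere, Singular integrals with mixed homogeneity, Studia Math. 27 (1966) 19--38.
\bibitem{Fil} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883 (2026).
\bibitem{IW} N. Ikeda, S. Watanabe, Stochastic Differential Equations and Diffusion Processes, 2nd ed., North-Holland, 1989.
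\bibitem{JKR} A. Jakubowski, M. Kamenskii, P. Raynaud de Fitte, Existence of weak solutions to stochastic evolution inclusions, C. R. Math. Acad. Sci. Paris 340 (2005) 229--234; full version arXiv:math/0407512.
\bibitem{JAM} J. Jindal, S. Arora, M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv:2610.33634 (2026).
\bibitem{Kec} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{Kis} M. Kisielewicz, Stochastic Differential Inclusions and Applications, Springer, 2013.
\bibitem{Kry} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{KDP} B. Kumbhakar, Deeksha, D. N. Pandey, Approximate controllability of stochastic hemivariational control problem in Hilbert spaces, arXiv preprint, April 2025.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, 1968.
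\bibitem{LV} A. A. Levakov, M. M. Vas'kovskii, Existence of $\beta$-weak solutions of stochastic differential equations with measurable right-hand sides, Differ. Equ. 43 (2007).
\bibitem{LLB} L. Lu, Z. Liu, M. Bin, Approximate controllability for stochastic evolution inclusions of Clarke's subdifferential type, Appl. Math. Comput. 286 (2016) 201--212.
\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383--396.
\bibitem{Ste} E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.
\bibitem{Tre} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016); arXiv:1507.01357.
\bibitem{Uy} N. X. Uy, Removable sets of analytic functions satisfying a Lipschitz condition, Ark. Mat. 17 (1979) 19--27.
\end{thebibliography}
\end{document}
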